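# How Much Inertia Can Newton's Method Carry?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method with small steps describes a massless particle in an anisotropic fluid, and its convergence rate does not depend on the condition number. We ask what happens when momentum gives the particle a mass. For mass $m$, damping coefficient $c$ and dimension at least two, we prove that the particle converges on all smooth strongly convex functions with condition number $\kappa$ if and only if
$$c\ \ge\ \frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa}\,\sqrt m .$$
Below this threshold, a particle released from rest can escape exponentially fast from a self-concordant potential in the plane. Well above it, every positive mass slows the worst-case rate by a factor of order $\kappa$. We also find the exact step size threshold of Newton's method with heavy-ball momentum $\alpha\ge 4\kappa/(\kappa+1)^2$.

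## 1 Introduction

We consider the problem
$$x^*=\operatorname*{argmin}_{x\in\mathbb R^d}f(x),$$
where $f$ is smooth and strongly convex. There are two classical remedies for ill-conditioning. One adds momentum to gradient descent (Polyak, 1964). The other replaces the gradient by the Newton direction
$$N(x)=[\nabla^2f(x)]^{-1}\nabla f(x).$$

Yang, Arora, Braverman and Zhao (2016), building on Su, Boyd and Candès (2014), place both remedies in one physical picture. Momentum gives a particle mass, and acceleration corresponds to critical damping. Substituting $N$ for the gradient turns the damping coefficient into a viscosity tensor. They make this substitution only for a massless particle, and obtain a local rate free of the condition number. Making it for a massive particle gives
$$m\ddot X+c\dot X+N(X)=0. \tag{1}$$
On every strongly convex quadratic, (1) is an isotropic harmonic oscillator, so $c^2=4m$ damps all directions critically at once. Does this behavior survive beyond quadratics? If it does not, how much damping is needed?

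Momentum is combined with Newton-type directions in practice (Martens and Grosse, 2015), and Ye, Luo and Zhang (2020) analyze such a combination locally. The global theory that we know concerns different systems. In the inertial Newton dynamics of Alvarez, Attouch, Bolte and Redont (2002) and Castera, Attouch, Fadili and Ochs (2024), the Hessian multiplies the velocity but not the acceleration, so the mechanical energy decreases automatically. Accelerated second-order methods take their steps on regularized models (Nesterov, 2008; Doikov, 2026).

Another line of work studies damped oscillators with other forces. For the gradient of a strongly convex function, every positive damping gives convergence, and the exact worst-case rate is known (Aujol, Dossal and Rondepierre, 2022; Pasechnyuk-Vilensky and Takáč, 2026). Attouch and Maingé (2011) treat cocoercive forces. The field $N$, however, is in general neither a gradient nor monotone.

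**Our Contribution (I):** We determine exactly when (1) converges on all functions with condition number $\kappa$, including the boundary case. The condition is $c\ge p\sqrt m$, where
$$p=\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa}.$$
In particular, critical damping is safe if and only if $\kappa\le17+12\sqrt2\approx33.97$. Assuming self-concordance does not move the threshold.

**Our Contribution (II):** We show that every positive mass destroys the condition-number-free worst-case rate, and we give upper and lower bounds of matching order. In the Appendix we extend the analysis to the discrete algorithms. Table 1 summarizes the results.

| Regime | Worst-case behavior | Reference |
|---|---|---|
| $m=0$ | decay exponent $2/c$ | classical |
| $c\ge p\sqrt m$ | convergence | Theorem 1 |
| $c<p\sqrt m$, $d\ge2$ | exponential divergence from rest | Theorem 2 |
| $c\ge2p\sqrt m>0$, $d\ge3$, large $\kappa$ | decay exponent $\Theta(1/(\kappa c))$ | Theorems 1 and 3 |
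| heavy ball, finite step | exact step size threshold | Theorem 4 |

*Table 1: Newton's method with and without mass.*

We work under the following assumption.

**Assumption 1.** The function $f$ is $C^4$, and $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$ and $\kappa=L/\mu>1$.

Multiplying $f$ by a positive constant does not change $N$. We therefore normalize $\mu L=1$, as well as $x^*=0$ and $f(0)=0$, and call the resulting class $\mathcal F_\kappa$. We write
$$q=\frac{L+\mu}2,\qquad\delta=\frac{L-\mu}2,\qquad\text{so that}\qquad p=q-1 .$$
We call $f$ *$\nu$-self-concordant* if $|D^3f(x)[v,v,v]|\le\nu\langle v,\nabla^2f(x)v\rangle^{3/2}$ for all $x$ and $v$.

## 2 From Newton's Method with Momentum to ODE

### 2.1 The Continuous Approximation

Newton's method with momentum takes
$$x^{(k+1)}=x^{(k)}+\alpha\big(x^{(k)}-x^{(k-1)}\big)-\eta N\Big(x^{(k)}+\tau\big(x^{(k)}-x^{(k-1)}\big)\Big), \tag{2}$$
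where $\tau=\alpha$ gives Nesterov's form and $\tau=0$ gives the heavy ball. Setting $t=kh$, $\eta=h^2/m$ and $\alpha=1-ch/m$, and letting $h\to0$, we obtain (1). Since $N$ is locally Lipschitz and $|N(x)|\le\kappa|x|$, solutions are unique and exist for all time. Rescaling time changes $(m,c)$ into $(1,c/\sqrt m)$ or into $(m/c^2,1)$, and we use both reductions.

### 2.2 A Physical System: A Particle with a Mass Tensor

With $H=\nabla^2f(X)$, equation (1) reads
$$mH\ddot X+cH\dot X+\nabla f(X)=0 .$$
The potential thus determines a mass tensor $mH$ as well as a viscosity tensor $cH$. When $m=0$, the gradient satisfies $\nabla f(X(t))=e^{-t/c}\nabla f(X(0))$, and hence
$$f(X(t))\le\kappa f(X(0))\,e^{-2t/c}. \tag{3}$$
When $d=1$, the field $N$ is the derivative of a coercive potential whose only critical point is $0$, so (1) converges for every $c>0$. The question therefore concerns $m>0$ and $d\ge2$.

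### 2.3 Sufficient Conditions for Averaging

Our counterexamples use rapidly oscillating Hessians. Let $\Theta$ be a real $C^2$ function on a bounded interval $J$, let $k\ne0$ be an integer, and let $a>0$. Integration by parts and van der Corput's lemma (Stein, 1993, Chapter VIII) give, respectively,
$$|\dot\Theta|\ge a\ \text{ on }J\quad\Longrightarrow\quad\Big|\int_Je^{ik\Theta}dt\Big|\le\frac2a+\frac{|J|\sup|\ddot\Theta|}{a^2}, \tag{4}$$
$$|\ddot\Theta|\ge a\ \text{ on }J\quad\Longrightarrow\quad\Big|\int_Je^{ik\Theta}dt\Big|\le\frac8{\sqrt a}. \tag{5}$$
Suppose that for a sequence $\Theta_j$ these integrals tend to zero for every $k\neq0$ and every subinterval. Then, by Fourier expansion, $\beta(\Theta_j)$ converges weak-$*$ in $L^\infty$ to the mean of $\beta$, for every smooth $2\pi$-periodic function $\beta$.

## 3 Convergence and Divergence in Continuous Time

### 3.1 Convergence Analysis At and Above the Threshold

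**Theorem 1.** *Let $f\in\mathcal F_\kappa$, $m>0$ and $c\ge p\sqrt m$. Then every solution of (1) converges to $0$. Moreover,*
$$f(X(t))\le(\kappa+1)\Big(f(X(0))+\frac m4|\dot X(0)|^2\Big)e^{-\lambda t},\qquad\lambda=\frac{1-p\sqrt m/c}{\kappa\,(c+4\sqrt m\,q/p)}. \tag{6}$$

#### 3.1.1 The Lyapunov Function

*Proof of (6).* We may take $m=1$. Write $v=\dot X$, $g=\nabla f(X)$ and $n=N(X)$, so that
$$g=Hn,\qquad\dot g=Hv,\qquad\dot v=-cv-n .$$
Let $M=4q+pc$ and
$$\mathcal E=Mf(X)-|g|^2+p\langle g,v\rangle+q|v|^2 .$$
The cross term $\langle g,v\rangle$ is a standard device for the heavy ball (see Polyak and Shcherbakov, 2017). The negative gradient term is what lets us reach the sharp constant.

Since $c\ge p$, we have $4q+p^2\le M$. Completing the square in $g$ gives the upper bound below. Completing it in $v$ and using $|g|^2\le2Lf$ gives the lower bound:
$$\frac{Mf}{\kappa+1}=M\Big(1-\frac L{2q}\Big)f\ \le\ \mathcal E\ \le\ M\Big(f+\frac{|v|^2}4\Big). \tag{7}$$

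Differentiating, we obtain
$$-\dot{\mathcal E}=\langle v,(2qcI-pH)v\rangle+2\langle v,(H^2-2qH+qI)n\rangle+p\langle n,Hn\rangle .$$
At a fixed time, expand $v$ and $n$ in an orthonormal eigenbasis of $H$. An eigenvalue $h\in[\mu,L]$ with coordinates $v_i,n_i$ contributes
$$D_i=(2qc-ph)v_i^2+2(q-s)v_in_i+ph\,n_i^2,\qquad s=h(2q-h).$$
The proof rests on the identity
$$p^2s-(q-s)^2=(s-1)(q^2-s)=(h-\mu)(L-h)(h-q)^2\ \ge\ 0. \tag{8}$$

Put $\theta=1-p/c$. Using $2qc-ph\ge c(2q-h)$ in the second line, we have
$$D_i-2qc\theta v_i^2=p(2q-h)v_i^2+2(q-s)v_in_i+ph\,n_i^2,$$
$$D_i-\theta ph\,n_i^2\ge c(2q-h)v_i^2+2(q-s)v_in_i+\frac{p^2h}c\,n_i^2 .$$
Both forms on the right have positive diagonal entries and determinant (8), so both are nonnegative. Summing over $i$ gives
$$-\dot{\mathcal E}\ge2p\theta|v|^2\qquad\text{and}\qquad-\dot{\mathcal E}\ge p\theta\langle g,H^{-1}g\rangle\ge\frac{2p\theta}\kappa f .$$
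Averaging these bounds and using (7), we get $\dot{\mathcal E}\le-\frac{p\theta}{\kappa M}\mathcal E=-\lambda\mathcal E$. Applying (7) again proves (6), and with it convergence for $c>p$. ∎

#### 3.1.2 The Boundary Case

At $c=p$ we need a constraint on third derivatives at points where both curvature bounds are attained.

**Lemma 1.** *Let $f\in\mathcal F_\kappa$. If $\nabla^2f(x)a=La$ and $\nabla^2f(x)b=\mu b$, then $D^3f(x)[a,b,\cdot]=0$.*

*Proof.* For any vector $w$, the two functions of $\sigma\in\mathbb R$
$$\big\langle b,(\nabla^2f(x+\sigma a)-\mu I)b\big\rangle,\qquad\big\langle a+\sigma w,\,(LI-\nabla^2f(x+\sigma b))(a+\sigma w)\big\rangle$$
are nonnegative and vanish at $\sigma=0$. Their second-order Taylor coefficients,
$$\tfrac12D^4f[a,a,b,b],\qquad\langle w,(LI-\nabla^2f)w\rangle-2D^3f[a,b,w]-\tfrac12D^4f[a,a,b,b],$$
are therefore nonnegative. Adding them gives $2D^3f[a,b,w]\le L|w|^2$ for all $w$. A linear form with this property is zero. ∎

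*Proof of Theorem 1 for $m=1$ and $c=p$.* By (6), $X$ is bounded, and so is $v$, because $\dot v=-cv-n$. By LaSalle's invariance principle, it suffices to show that a solution which is bounded on all of $\mathbb R$ and has $\dot{\mathcal E}\equiv0$ is zero.

By (8), the form $D_i$ is definite unless $h\in\{L,\mu,q\}$. It equals $\frac ph(v_i+hn_i)^2$ for $h\in\{L,\mu\}$, and $pq(v_i-n_i)^2$ for $h=q$. Let $a,b,z$ be the projections of $g$ on $\ker(H-LI)$, $\ker(H-\mu I)$ and $\ker(H-qI)$. Then $\dot{\mathcal E}=0$ gives
$$g=a+b+z,\qquad v=-a-b+z/q,\qquad n=\mu a+Lb+z/q .$$
Solving these relations expresses $a,b,z$ as fixed linear combinations of $g,v,n$, so they are $C^1$ in time.

We have $g+v=(1+1/q)z$ and $\dot g+\dot v=Hv-pv-n=-(q+1)(a+b)$. Hence $\dot z=-q(a+b)$, and
$$\dot a+\dot b=Hv-\dot z=z-\delta a+\delta b. \tag{9}$$
Differentiate $Ha=La$ and take the inner product with $b$. By Lemma 1,
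$$(L-\mu)\langle\dot a,b\rangle=D^3f[v,a,b]=0 .$$
Since $a\perp b$ at all times, also $\langle a,\dot b\rangle=0$. Pairing (9) with $a$ and with $b$ now gives
$$\tfrac d{dt}|a|^2=-2\delta|a|^2,\qquad\tfrac d{dt}|b|^2=2\delta|b|^2 .$$
Boundedness on $\mathbb R$ forces $a=b=0$, and then (9) forces $z=0$. Thus $X\equiv0$. ∎

### 3.2 Divergence Below the Threshold

**Theorem 2.** *Let $0<c<p\sqrt m$ and $\nu>0$. There are a $C^\infty$, $\nu$-self-concordant $f\in\mathcal F_\kappa$ on $\mathbb R^2$ and a radius $R$ such that every solution of (1) with $|X(0)|\ge R$ and $\dot X(0)=0$ tends to infinity exponentially fast.*

Adding a quadratic in the remaining variables gives divergence in every dimension $d\ge2$.

We engrave fine spiral grooves on the paraboloid $\frac q2|x|^2$. They hardly change the gradient, but the curvature across them alternates between values close to $\mu$ and $L$. A massive particle crossing the grooves responds to the average of the *inverse* Hessian. As in the theory of laminated materials (Tartar, 2009), this differs from the inverse of the average. The result is a nonconservative force that pushes the particle around the minimizer.

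*Proof.* Take $m=1$, identify $\mathbb R^2$ with $\mathbb C$, and write $x=re^{i\vartheta}$.

**Step 1: the averaged oscillator.** Let $\psi$ be smooth and $2\pi$-periodic with $\max|\psi''|<\delta$. Set
$$\beta=\frac q{q+\psi''}-1,\qquad\omega=\frac{1+i\sqrt q}{\sqrt{1+q}},\qquad\zeta=\omega\operatorname{Re}\omega=\frac{1+i\sqrt q}{1+q},\qquad Z=1+\bar\beta\zeta,$$
where $\bar\beta$ is the mean of $\beta$. As $\psi''$ approaches a symmetric square wave with values $\pm\delta$,
$$\bar\beta\to\frac q2\Big(\frac1L+\frac1\mu\Big)-1=q^2-1,\qquad Z\to q+ip\sqrt q .$$
Since $c<p$, we can fix $\psi$ so that $(\operatorname{Im}Z)^2>c^2\operatorname{Re}Z>0$. This implies $\operatorname{Re}\sqrt{c^2-4Z}>c$. The roots of $\lambda^2+c\lambda+Z$ therefore satisfy
$$\operatorname{Re}\lambda_+>0,\qquad\lambda_-=-c-\lambda_+,\qquad|\lambda_-|>|\lambda_+| .$$

Let $S(t)$ be the flow of $\ddot Y+c\dot Y+ZY=0$. For a state $W=(X,\dot X)$ we use the coordinates $w_\pm=\dot X-\lambda_\mp X$ and the norm $\|W\|=\max(|w_+|,|w_-|)$. The flow $S(t)$ multiplies $w_\pm$ by $e^{\lambda_\pm t}$.

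**Step 2: the potential.** Let $\chi(r)\in[0,1]$ be smooth, equal to $0$ for $r\le\frac12$ and to $1$ for $r\ge1$. For a positive integer $j$, define
$$\Theta_j=j^5\Big(\vartheta+\frac{\log r}{\sqrt q}\Big)+j^2\sin(j^2\vartheta),\qquad f_j=\frac q2r^2+\frac q{1+q}\,j^{-10}\chi(r)\,r^2\,\psi(\Theta_j).$$
The phase is well defined modulo $2\pi$, so $f_j$ is smooth. The sine term bends the grooves too sharply for the particle to ride along one of them.

Let $u=\omega e^{i\vartheta}$, viewed as a unit vector. Then
$$\nabla\Theta_j=\frac{j^5}r\Big(\sqrt{\tfrac{1+q}q}\,u+O(1/j)\Big),\qquad\nabla^2\Theta_j=O(j^6/r^2).$$
Hence, uniformly in $x$,
$$\nabla f_j=qx+O(r/j^5),\qquad\nabla^2f_j=qI+\chi\,\psi''(\Theta_j)\,uu^\top+O(1/j).$$
So $f_j\in\mathcal F_\kappa$ for large $j$, and its Newton field satisfies
$$N_j(x)=\big(1+\beta(\Theta_j)\zeta\big)x+O(r/j)\qquad\text{for }r\ge1. \tag{10}$$
We also have $|D^3f_j|\le C_j/(1+r)$. In particular, each $N_j$ is globally Lipschitz.

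**Step 3: averaging.** We claim that for any $T>0$ and all large $j$, every solution for $f_j$ with $\|W(0)\|\ge j$ satisfies
$$\|W(t)-S(t)W(0)\|\le\tfrac14\|W(0)\|\qquad\text{on }[0,2T]. \tag{11}$$

Suppose this fails for solutions $X_j$ along a sequence $j\to\infty$, and put $Y_j=X_j/\|W_j(0)\|$. Since $|N_j(x)|\le\kappa|x|$, the $Y_j$ are bounded in $C^2[0,2T]$. Let $b_j=\beta(\Theta_j(X_j))$ where $|X_j|\ge1$, and $b_j=0$ elsewhere. Along a subsequence, $Y_j\to Y$ in $C^1$, and $b_j$ converges weak-$*$ to some $b\ge-1$. Where $|X_j|<1$, both $Y_j$ and the rescaled force are $O(1/j)$. So (10) gives
$$\ddot Y+c\dot Y+(1+b\zeta)Y=0\qquad\text{a.e.} \tag{12}$$

Consider a time at which $Y\ne0$ and $\dot Y\ne0$. Near it, $|X_j|\ge1$ for large $j$. The functions $\vartheta_j=\arg X_j$ and $\varphi_j=\vartheta_j+q^{-1/2}\log|X_j|$ have uniformly convergent first derivatives and uniformly bounded second derivatives. Writing $\Theta=\Theta_j(X_j)$, we have
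$$\dot\Theta=j^5\dot\varphi_j+O(j^4),\qquad\ddot\Theta=-j^6\dot\vartheta_j^2\sin(j^2\vartheta_j)+O(j^5).$$
Because $\dot Y/Y\ne0$, one of the following holds for all large $j$ on a small interval around this time.

- $|\dot\varphi_j|$ is bounded away from zero. Then (4) gives $\int_Je^{ik\Theta}=O(j^{-4})$ on every subinterval $J$.
- $|\dot\vartheta_j|$ is bounded away from zero. Then the part of $J$ where $|\sin(j^2\vartheta_j)|<j^{-1/2}$ has measure $O(j^{-1/2})$. The rest consists of $O(j^2)$ intervals on which $|\ddot\Theta|\ge j^5$. So (5) gives $\int_Je^{ik\Theta}=O(j^{-1/2})$.

By Section 2.3, $b=\bar\beta$ almost everywhere on $\{Y\ne0,\ \dot Y\ne0\}$.

Since $\dot Y$ is Lipschitz, $\ddot Y=0$ almost everywhere on $\{\dot Y=0\}$. There (12) forces $Y=0$, because $\operatorname{Re}(1+b\zeta)\ge q/(1+q)$. Thus $bY=\bar\beta Y$ almost everywhere on $[0,2T]$, and $Y$ follows the flow $S$. This contradicts the failure of (11).

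**Step 4: escape.** Choose $T$ with $e^{T\operatorname{Re}\lambda_+}=4$, and fix $j$ as in Step 3. The cone $\mathcal C=\{|w_-|\le|w_+|\}$ contains every state at rest, since $|\lambda_-|>|\lambda_+|$. If $W(0)\in\mathcal C$ and $\|W(0)\|\ge j$, then (11) gives
$$|w_+(t)|\ge3\|W(0)\|,\qquad|w_-(t)|\le\|W(0)\|\qquad\text{for }t\in[T,2T]. \tag{13}$$
This would remain true with $\frac12$ in place of $\frac14$ in (11).

The state at time $T$ is thus in $\mathcal C$ with at least three times the initial norm, and we may iterate. Since $X=(w_+-w_-)/(\lambda_+-\lambda_-)$, it follows that $|X(t)|$ grows exponentially.

Finally, we apply a dilation, as Goujaud, Taylor and Dieuleveut (2025) do for heavy-ball cycles. The function $f(x)=\Lambda^2f_j(x/\Lambda)$ has the same Hessian bounds, dilated trajectories, and third derivative $O(1/\Lambda)$. It is $\nu$-self-concordant for large $\Lambda$. ∎

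### 3.3 Convergence Rate of a Light Particle

As $m\to0$, the exponent in (6) tends to $1/(\kappa c)$, whereas the massless exponent in (3) is $2/c$. The next result shows that this loss is real.

**Theorem 3.** *There are absolute constants $C$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $m>0$, $c\ge p\sqrt m$ and $T,\nu>0$. Then there are a $\nu$-self-concordant $f\in\mathcal F_\kappa$ on $\mathbb R^3$ and a nonzero solution of (1) with $m|\dot X(0)|^2\le f(X(0))$ and*
$$f(X(t))\ge\tfrac12f(X(0))\,e^{-Ct/(\kappa c)}\qquad\text{for }0\le t\le T .$$

Define the worst-case exponent as the supremum of those $\lambda$ for which (6) holds on all of $\mathcal F_\kappa$, with any prefactor depending only on $\kappa,m,c$. For large $\kappa$ and $c\ge2p\sqrt m$, Theorems 1 and 3 show that it is $\Theta(1/(\kappa c))$. Together with Theorem 2, they show that the best choice of $c$ achieves the exponent $\Theta(\kappa^{-3/2}m^{-1/2})$.

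*Proof.* Rescale time so that $c=1$. Then $m\le p^{-2}$, and both $m$ and $\rho=7700/\kappa$ are as small as we wish once $\kappa_0$ is large. We make the particle descend along a tight helix.

**Step 1: the helix.** Let
$$f_0(x)=\tfrac12(\rho x_1^2+x_2^2+x_3^2),\qquad Y(t)=e^{-4\rho t}(1,\ \rho\cos4t,\ \rho\sin4t),$$
and let $R_t$ be the rotation by $4t$ about the first axis. The vectors $\nabla f_0(Y)$, $\dot Y$ and $-\dot Y-m\ddot Y$ are the images under $\rho e^{-4\rho t}R_t$ of the constant vectors
$$g=(1,1,0),\qquad v=4(-1,-\rho,1),\qquad n=-v-16m(\rho,\ \rho^2-1,\ -2\rho).$$
Let $\ell=(1,0,1)$, which is orthogonal to $v$, and put
$$A=\operatorname{diag}(\rho,1,1)+\ell\ell^\top,\qquad w=n-A^{-1}g .$$
At $\rho=m=0$ the matrix $A$ is invertible, $w=(2,-1,-3)$ and $Aw=(-1,-1,-4)$. There
$$\langle w,g\rangle=1,\qquad\langle w,Aw\rangle=11,\qquad\langle Aw,v\rangle=-12 .$$
For large $\kappa_0$, continuity gives $B:=\langle w,Aw\rangle/\langle w,g\rangle\in(0,12]$ and $\langle Aw,v\rangle\ne0$.

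The curve $Y$ is embedded, so the nearest-point parameter $\pi(x)$ is smooth near the arc $Y([0,T])$. For a smooth vector field $\xi(t)$, define there
$$\Phi_\xi(x)=\int_0^{\pi(x)}\langle\xi,\dot Y\rangle\,dt+\big\langle\xi(\pi(x)),\,x-Y(\pi(x))\big\rangle .$$
Then $\nabla\Phi_\xi(Y(t))=\xi(t)$. Below, $\chi\in[0,1]$ denotes a smooth cutoff that equals $1$ near the arc and is supported in a small neighborhood of it, away from the origin.

**Step 2: stiffening along the helix.** Take $\Phi=\Phi_\xi$ with $\xi=R_t\ell$. Then $\Phi$ vanishes on the curve, and we may assume $|\nabla\Phi|^2\le3$ on the support of $\chi$. Let $\psi$ be smooth, even and periodic with
$$\psi(0)=0,\qquad\psi''(0)=1,\qquad-\rho/12\le\psi''\le1 .$$
The function $f_1=f_0+\varepsilon_1^2\chi\psi(\Phi/\varepsilon_1)$ has Hessian
$$H_1=\nabla^2f_0+\chi\psi''(\Phi/\varepsilon_1)\nabla\Phi\nabla\Phi^\top+O(\varepsilon_1).$$
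Fix $\varepsilon_1$ so small that $\frac\rho2I\preceq H_1\preceq5I$. On the arc, $f_1=f_0$, $\nabla f_1=\nabla f_0$ and $H_1=R_tAR_t^\top$ hold exactly.

**Step 3: steering.** Now take $\Phi=\Phi_\xi$ with $\xi=R_tAw$, and let $Q=\langle\nabla\Phi,H_1^{-1}\nabla\Phi\rangle$. We may assume $Q>0$ on the support of $\chi$. Define $\sigma\in(0,1)$ by $(1-\sigma^2)^{-1/2}=1+B$, so that $1-\sigma\ge1/338$. Set
$$f^\varepsilon=f_1-\varepsilon^2\,\frac{\sigma\chi}Q\sin(\Phi/\varepsilon),\qquad\nabla^2f^\varepsilon=H_1+\sigma\chi\sin(\Phi/\varepsilon)\frac{\nabla\Phi\nabla\Phi^\top}Q+O(\varepsilon).$$
Up to the error term, this Hessian lies between $(1-\sigma)H_1$ and $2H_1$. For small $\varepsilon$ its eigenvalues therefore lie in $[\rho/700,\,11]$, an interval whose endpoints have ratio $\kappa$.

Near the arc, the Sherman–Morrison formula gives
$$N^\varepsilon=H_1^{-1}\nabla f_1+\Big(\frac1{1+\sigma\sin(\Phi/\varepsilon)}-1\Big)U+O(\varepsilon),\qquad U=\frac{\langle H_1^{-1}\nabla\Phi,\nabla f_1\rangle}Q\,H_1^{-1}\nabla\Phi .$$
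The oscillating coefficient has mean $B$. On the arc, the averaged field $\bar N=H_1^{-1}\nabla f_1+BU$ equals
$$\rho e^{-4\rho t}R_t(A^{-1}g+w)=\rho e^{-4\rho t}R_tn .$$
Hence $Y$ solves $m\ddot Y+\dot Y+\bar N(Y)=0$.

**Step 4: passing to the limit.** Let $X^\varepsilon$ solve (1) for $f^\varepsilon$ with initial state $(Y(0),\dot Y(0))$. Since $m>0$ is fixed, these curves are bounded in $C^2[0,T]$. Let $X$ be any $C^1$ limit point as $\varepsilon\to0$.

Suppose the states of $X$ and $Y$ agree up to a time $t_0<T$. On a short interval after $t_0$, the derivative of $\Phi(X^\varepsilon)$ is bounded away from zero along the convergent subsequence, because $\langle Aw,v\rangle\ne0$. By (4) with $\Theta=\Phi(X^\varepsilon)/\varepsilon$, the oscillating coefficient converges weak-$*$ to $B$ there. So $X$ solves the averaged equation on that interval, and $X=Y$ there by uniqueness. It follows that $X=Y$ on $[0,T]$.

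Consequently $f^\varepsilon(X^\varepsilon(t))\to e^{-8\rho t}f_0(Y(0))$ uniformly, which gives the bound with $C=8\cdot7700$. For small $\rho$ and $\varepsilon$ we also have $m|\dot Y(0)|^2\le48\rho^2\le\rho/4\le f^\varepsilon(Y(0))$. Multiplying $f^\varepsilon$ by $\sqrt\kappa/11\ge1$ puts it in $\mathcal F_\kappa$, and a dilation makes it $\nu$-self-concordant. ∎

The potential in Theorem 3 depends on $m$ and $T$. The theorem rules out a fast rate that is uniform over the class. For a fixed $f$, the linearization at the minimizer is still the harmonic oscillator.

## 4 Discussions

We close with a physical reading of the results.

**Source of the Energy.** The mechanical energy $E=f(X)+\frac m2\langle\dot X,H\dot X\rangle$ satisfies
$$\dot E=-c\langle\dot X,H\dot X\rangle+\tfrac m2D^3f(X)[\dot X,\dot X,\dot X].$$
A particle entering a region of higher curvature gains mass without losing speed, and so gains energy. If $f$ is $\nu$-self-concordant, then $\dot E\le-(c-\nu\sqrt{mE/2})\langle\dot X,H\dot X\rangle$. By LaSalle's principle, solutions with $E(0)<2c^2/(m\nu^2)$ converge. Self-concordance thus guarantees a basin of attraction, but by Theorem 2 it cannot guarantee global convergence.

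**Order of Momentum and Preconditioning.** Suppose that we average the gradients first and apply the inverse Hessian afterwards. The system becomes
$$\tfrac d{dt}(mH\dot X)+cH\dot X+\nabla f(X)=0,\qquad\text{that is,}\qquad m\ddot g+c\dot g+g=0 .$$
The gradient is then an exact harmonic oscillator for every $f\in\mathcal F_\kappa$, and every $c>0$ gives convergence. The two orders agree on quadratics. The divergence and the slowdown both come from storing momentum after the inverse Hessian has been applied.

**Remaining Questions.** We have not determined the sharp constant in Theorem 3, nor whether the slowdown occurs in dimension two or from rest. The exact finite-step threshold in the Appendix covers the heavy ball but not Nesterov's form.

## Appendix A: Extension to the Discrete Algorithms

### A.1 Small Step Sizes

**Corollary 1.** *Run (2) with $\alpha=1-c\sqrt\eta$, $\tau\in\{0,\alpha\}$ and $x^{(-1)}=x^{(0)}$.*

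1. *If $c>p$, then for each $f\in\mathcal F_\kappa$ and each $x^{(0)}$, the iterates converge linearly for all sufficiently small $\eta$.*
2. *If $0<c<p$, then on the function of Theorem 2 (with $m=1$), the iterates diverge from every $|x^{(0)}|\ge R$ for all sufficiently small $\eta$.*

*Proof.* Put $h=\sqrt\eta$ and $W_k=\big(x^{(k)},(x^{(k)}-x^{(k-1)})/h\big)$. On a ball about the origin where $N$ is Lipschitz, one step of (2) differs from the time-$h$ flow of (1) by $O(h^2|W_k|)$, since $N(0)=0$. By Gronwall's inequality, the error over a fixed time is $O(h|W_0|)$.

For part 1, (6) and $\dot v=-cv-N(X)$ provide $K$ and $T$ such that every solution has $|W(t)|\le K|W(0)|$ for $t\ge0$ and $|W(t)|\le\frac14|W(0)|$ for $t\ge T$. For small $h$, therefore, $\lceil T/h\rceil$ steps at least halve the norm of every state of norm at most $|x^{(0)}|$.

For part 2, $N$ is globally Lipschitz. For small $h$ the iterates satisfy (11) with $\frac12$ in place of $\frac14$. They therefore satisfy (13), which we iterate in blocks of $\lceil T/h\rceil$ steps. ∎

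### A.2 The Exact Threshold at a Fixed Step Size

In Corollary 1 the admissible step size depends on $f$. We now ask for one step size that works on the whole class.

**Theorem 4.** *Let $\tau=0$ and $4\kappa/(\kappa+1)^2\le\alpha<1$, and define*
$$\eta_*=\frac{2(1-\alpha)^2}{(1+\alpha)(1+\kappa)-4\sqrt{\alpha\kappa}} .$$
*If $0<\eta<\eta_*$, then (2) converges to $0$ for every $f\in\mathcal F_\kappa$ and every initial pair. If $\eta>\eta_*$, it diverges exponentially for some $f\in\mathcal F_\kappa$ on $\mathbb R^2$ and some initial pair.*

The same expression arises from the circle criterion for the heavy ball with a force in the sector $[1,\kappa]$ (Ugrinovskii, Petersen and Shames, 2022). That result does not apply here, because $N$ need not lie in this sector.

As $\alpha\to1$, the required damping $(1-\alpha)/\sqrt{\eta_*}$ tends to $\sqrt\kappa-1$, which exceeds $2p$. Taking the worst case over $f$ therefore does not commute with the continuous limit. Discrete iterates can land only on the soft spots of the potential, while a continuous path must also cross the stiff ones.

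*Proof of convergence.* Let $a_1=q-\sqrt\alpha$ and $a_2=q\alpha-\sqrt\alpha$. The hypothesis says $\alpha\ge q^{-2}$, so $0\le a_2<a_1$. Also $L(a_1+a_2)=(1-\alpha)^2/\eta_*$.

Write $F_k=f(x^{(k)})$ and $s_k=x^{(k)}-x^{(k-1)}$, and let $g$ and $H$ be the gradient and Hessian at $x^{(k)}$. With $u=s_{k+1}-\alpha s_k$ and $\Delta=s_{k+1}-s_k$, we have
$$Hu=-\eta g,\qquad a_1s_{k+1}-a_2s_k=qu-\sqrt\alpha\,\Delta .$$
Since $2qH\succeq H^2+I$,
$$\begin{aligned}-2\eta\langle g,a_1s_{k+1}-a_2s_k\rangle&\ge|u|^2+|Hu|^2-2\sqrt\alpha\langle Hu,\Delta\rangle\\&\ge|u|^2-\alpha|\Delta|^2=(1-\alpha)\big(|s_{k+1}|^2-\alpha|s_k|^2\big).\end{aligned}$$
Smoothness at $x^{(k)}$, applied in both directions, gives
$$a_1(F_{k+1}-F_k)+a_2(F_{k-1}-F_k)\le\langle g,a_1s_{k+1}-a_2s_k\rangle+\tfrac L2\big(a_1|s_{k+1}|^2+a_2|s_k|^2\big).$$
Define
$$E_k=a_1F_k-a_2F_{k-1}+\Big(\frac{\alpha(1-\alpha)}{2\eta}+\frac{La_2}2\Big)|s_k|^2 .$$
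Combining the two inequalities yields
$$E_{k+1}\le E_k-\frac{(1-\alpha)^2}2\Big(\frac1\eta-\frac1{\eta_*}\Big)|s_{k+1}|^2 .$$
Thus $a_1F_k\le a_2F_{k-1}+E_0$, so $F_k$ is bounded and $E_k$ is bounded below. It follows that $\sum|s_k|^2<\infty$. Hence $u\to0$, the gradients tend to zero, and $x^{(k)}\to0$. ∎

*Proof of divergence.* In $\mathbb C$, the sequence $x^{(k)}=z^k$, $k\ge-1$, solves (2) provided that $N(z^k)=Zz^k$ for all $k\ge0$, where
$$\eta Z=(1-z)(1-\alpha/z).$$
We first find $|z|>1$ for which $Z$ lies in the open disc $\mathcal D$ with diameter $[1,\kappa]$. For $|z|=1$ and $\xi=|1-z|^2\in[0,4]$,
$$\eta^2\big(|Z|^2-(1+\kappa)\operatorname{Re}Z+\kappa\big)=\alpha\xi^2+\Big((1-\alpha)^2-\frac\eta2(1+\alpha)(1+\kappa)\Big)\xi+\kappa\eta^2 .$$
At $\xi_0=\eta\sqrt{\kappa/\alpha}$ the right side equals $\xi_0(1-\alpha)^2(1-\eta/\eta_*)<0$. There are two cases.

- If $\xi_0\le4$, some $z$ on the unit circle has $Z\in\mathcal D$, and we move $z$ slightly outward.
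- If $\xi_0>4$, then $\eta\kappa>4\sqrt{\alpha\kappa}\ge4L/q>2(1+\alpha)$. A real $Z$ slightly below $\kappa$ then corresponds to some $z<-1$.

Every $Z\in\mathcal D$ has the form $1+(\kappa'-1)\omega\operatorname{Re}\omega$ with $1<\kappa'<\kappa$ and $|\omega|=1$. Choose $K$ with $\mu<K/\kappa'<K<L$. Let $\psi$ be as in Step 2 of Theorem 3, with $\rho$ a small parameter. Let $\chi\in[0,1]$ be a smooth cutoff equal to $1$ near the point $1$, with support so small that its images under multiplication by $z^k$, $k\ge0$, are disjoint. Define
$$\phi(x)=-K\Big(1-\frac1{\kappa'}\Big)\varepsilon^2\chi(x)\,\psi\Big(\frac{\langle\omega,x-1\rangle}\varepsilon\Big),\qquad f(x)=\frac K2|x|^2+\sum_{k\ge0}|z|^{2k}\phi(x/z^k).$$
The eigenvalues of $\nabla^2f$ lie within $O(\rho)+O(\varepsilon)$ of $[K/\kappa',K]$. Choosing first $\rho$ and then $\varepsilon$ small gives $f\in\mathcal F_\kappa$.

At $z^k$ the gradient is $Kz^k$. The Hessian has eigenvalue $K/\kappa'$ in the direction $\omega z^k$ and eigenvalue $K$ in the orthogonal direction. Hence $N(z^k)=Zz^k$, as required. ∎
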